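\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{Convergence rates imply finite length: primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove a general convergence principle for convex problems in finite dimensions. A sequence that satisfies a rate estimate from every starting index, with an arbitrary constant and fading memory, has finite length and converges to a solution. Neither Fej\'er monotonicity nor a Kurdyka--\L ojasiewicz inequality is required. The proof rests on a new inequality for increasing families of convex functions. For strongly convex-concave bilinear saddle point problems, the principle bounds the length of the dual path with a constant independent of the coupling matrix and the dual potential. This holds for the accelerated primal-dual dynamics of Zhang, Xiao and He at every subcritical exponential scale, and fails at the critical one. For their algorithm it holds at the critical scale $(1-\sqrt{\mu s})^{-k}$ and beyond it. When the primal potential is a squared distance, the dual iterates converge for all problems under the scale $q^k$, $q>1$, exactly when $q<(1-\sqrt{\mu s})^{-2}$. We also prove finite length for FISTA with Chambolle--Dossal momentum, and remove the Kurdyka--\L ojasiewicz hypothesis from the Attouch--Bolte--Svaiter theorem for convex functions. In particular, the dual variables of Dykstra's algorithm converge whenever a dual solution exists.
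\end{abstract}

\section{Introduction}\label{sec:intro}

We study the convergence of the dual variable in first-order methods for the saddle point problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\max_{y\in\R^m}\ \mathcal L(x,y)=F(x)+\ip{Ax}{y}-G(y),
\end{equation}
with $F$ $\mu$-strongly convex, $G$ convex and $A\in\R^{m\times n}$. Strong convexity turns a bound on the primal-dual gap into a bound on the distance to the unique primal solution. Nothing similar holds for $y$. The dual solutions may form a continuum, and $G$ may be arbitrarily flat near them.

Yet $y$ is often the quantity of interest. For linear $G$ it is the Lagrange multiplier of a system of equality constraints. In the problem of projecting onto an intersection of convex sets it collects the normal vectors. In the signal and image experiments of \cite{ZXH} it is the reconstruction itself.

\subsection{Convergence of iterates in convex optimization}

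There are three standard ways to prove that the iterates of a method converge when the solution is not unique.

The first goes back to Opial \cite{Opial}. One finds a nonincreasing energy for each solution and compares the energies of two solutions. This gives convergence of Nesterov's dynamics and of FISTA with damping parameter larger than three \cite{ACPR,ChambolleDossal} and, as shown recently, equal to three \cite{JangRyu,BotFN}. The argument needs exact constants, since it fails if the energy is monotone only up to a factor. It does not bound the distance traveled.

The second uses the Kurdyka--\L ojasiewicz (KL) inequality. Attouch, Bolte and Svaiter \cite{ABS} showed that a sufficient decrease condition and a relative error condition, with arbitrary constants, then give finite length. Convexity does not imply the KL inequality, even for smooth functions on the plane \cite{BDLM}. Moreover, exact line search and exact coordinate minimization can fail to converge on such functions \cite{BoltePauwels}.

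The third is geometric. Bounded gradient curves of convex functions are self-contracted and therefore have finite length in finite dimensions \cite{ManselliPucci,DDDL}. This extends to arbitrary norms \cite{StepanovT}, to some relaxations of self-contractedness \cite{DDD}, and to proximal gradient sequences \cite{BohmD}. Inertial trajectories oscillate and are not self-contracted. At the critical damping, Nesterov's dynamics can have infinite length \cite{Ryu}.

\subsection{Primal-dual methods for bilinear saddle point problems}

Chambolle and Pock \cite{CP} showed that strong convexity on one side of \eqref{eq:problem} permits acceleration. Convergence of both variables for accelerated primal-dual schemes has recently been obtained by energy arguments of the first kind \cite{HeFang,CondatSR,ZXH}.

Our starting point is the work of Zhang, Xiao and He \cite{ZXH}. They couple a strongly convex Nesterov equation for $x$ with a heavy-ball equation for $y$ whose force is multiplied by a growing scale $\beta$. They obtain an $\mathcal O(1/\beta)$ gap and convergence of $y$ under the pointwise conditions
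\begin{equation}\label{eq:pointwise}
 \dot\beta(t)\le\sqrt\mu\,\beta(t),\qquad (1-\tau)\beta_k\le\beta_{k-1},
\end{equation}
in continuous and discrete time, respectively. Here $\tau=\sqrt{\mu s}$ and $s$ is the stepsize. These conditions make their energy nonincreasing. The argument says nothing about how far $y$ travels, or about what happens when \eqref{eq:pointwise} fails.

This leads to two questions. How fast can the scale grow before the dual variable stops converging? More generally, does convergence need an exactly monotone energy, or does it already follow from a rate estimate?

\subsection{Main contributions}

We give a fourth way to prove convergence. It applies to all convex functions on $\R^m$, tolerates arbitrary constants, and allows momentum.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{A finite-length principle.}
Along any path, the total depth of a nested sequence of convex cuts is at most an arbitrarily small multiple of the length, plus a multiple of the largest distance to the last set (Theorem~\ref{thm:cut} and Corollary~\ref{cor:nested}). We deduce that a rate estimate valid from every starting index, with fading memory, implies finite length (Theorem~\ref{thm:principle} and Corollary~\ref{cor:rate}). In infinite dimensions the same hypotheses do not even imply weak convergence.

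\item \textbf{Continuous-time dynamical system.}
For exponential scales with exponent below $\sqrt\mu$, the dual trajectory of \cite{ZXH} has finite length, with a constant independent of $A$ and $G$ (Theorem~\ref{thm:ode}). The conclusion fails at the exponent $\sqrt\mu$.

\item \textbf{Inertial primal-dual algorithm.}
The dual iterates of \cite{ZXH} have finite length for geometric scales up to and beyond $(1-\tau)^{-k}$, and the scales may jump (Theorem~\ref{thm:alg}). For $F=\frac\mu2\|\cdot-c\|^2$, the exact threshold for dual convergence is $(1-\tau)^{-2k}$, the square of the largest scale allowed by \eqref{eq:pointwise} (Corollary~\ref{cor:threshold}).

\item \textbf{Fully split methods.}
FISTA with the momentum of \cite{ChambolleDossal} has finite length (Theorem~\ref{thm:fista}). The theorem of \cite{ABS} holds for every closed convex function with a minimizer, without the KL inequality and without assuming boundedness (Theorem~\ref{thm:descent}). Hence dual block ascent and Dykstra's algorithm have convergent dual variables whenever a dual solution exists (Corollary~\ref{cor:dykstra}).
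\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:principle} proves the principle. Section~\ref{sec:ode} applies it to the dynamical system, and Section~\ref{sec:alg} to the algorithms. Section~\ref{sec:examples} gives three examples that show where the results stop, and Section~\ref{sec:conclusion} lists what remains open.

Norms are Euclidean. In each proof, $C$ denotes a constant that may change from line to line and depends only on the parameters named in the statement.

\section{A Finite-Length Principle}\label{sec:principle}

\subsection{An inequality for increasing convex functions}

The following theorem bounds the total increase of a family of convex functions as seen from a moving point. Such families occur as work functions in convex body chasing \cite{Sellke}. Induction on the dimension has been used for related length bounds in \cite{Bansal,StepanovT}. We are not aware of an earlier form of the inequality.

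\begin{theorem}\label{thm:cut}
For every integer $m\ge0$ and every $\eps>0$ there is a constant $\Gamma(m,\eps)$ with the following property. Let $\Delta\ge0$, let $f_0\le f_1\le\dots\le f_N\le f_0+\Delta$ be convex $1$-Lipschitz functions on $\R^m$, and let $p_1,\dots,p_N\in\R^m$. Then
\begin{equation}\label{eq:cut}
 \sum_{l=1}^N\big(f_l(p_l)-f_{l-1}(p_l)\big)
 \le\eps\sum_{l=1}^{N-1}\|p_{l+1}-p_l\|+\Gamma(m,\eps)\,\Delta .
\end{equation}
\end{theorem}

\begin{proof}
We use induction on $m$. For $m=0$ the sum telescopes and $\Gamma=1$. Let $m\ge1$. Convolving all $f_l$ with one mollifier preserves the hypotheses and changes each function arbitrarily little, so we may assume that they are $C^1$.

\emph{Step 1: interpolation.}
Define $(f^t,p(t))$, $t\in[0,T]$, by alternating two linear motions. First deform $f_{l-1}$ into $f_l$ with the point fixed at $p_l$. Then move the point from $p_l$ to $p_{l+1}$ with the function fixed at $f_l$. Each $f^t$ is convex and $1$-Lipschitz, and $f^t$ is nondecreasing in $t$. The slope $\sigma(t)=\nabla f^t(p(t))$ is continuous and lies in the unit ball.

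Let $\ell(a,b)$ be the length of $p$ on $[a,b]$, and put
\[
 I(a,b)=\int_a^b(\partial_tf^t)(p(t))\,dt
 =f^b(p(b))-f^a(p(a))-\int_a^b\ip{\sigma(t)}{\dot p(t)}\,dt .
\]
The left side of \eqref{eq:cut} is $I(0,T)$. Let $L^b(y)=f^b(p(b))+\ip{\sigma(b)}{y-p(b)}$, so that $L^b\le f^b$. If $\sigma([a,b])$ has diameter at most $\eps/2$, replacing $\sigma(t)$ by $\sigma(b)$ in the integral gives
\begin{equation}\label{eq:tangent}
 I(a,b)\le L^b(p(a))-f^a(p(a))+\tfrac\eps2\,\ell(a,b).
\end{equation}

\emph{Step 2: a grid of slopes.}
Put $h=\eps/(6\sqrt m)$. A \emph{wall} is a hyperplane $\{\sigma:\sigma_i=c\}$ with $1\le i\le m$ and $c\in h\mathbb Z\cap[-1,1]$. There are at most $W=m(1+2/h)$ walls.

Divide $[0,T]$ into finitely many closed pieces on each of which the image of $\sigma$ has diameter at most $h$. In every piece where $\sigma$ meets a wall, mark one time at which it does so. The marked times cut $[0,T]$ into intervals $[a,b]$. Consider the pieces that meet $(a,b)$. All but the first and the last of them contain no marked time, so on their union $\sigma$ stays in one cube of side $h$. Thus $\sigma([a,b])$ has diameter at most $(2+\sqrt m)h\le\eps/2$, and \eqref{eq:tangent} applies.

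For the last interval we use $L^b-f^a\le f^b-f^a\le\Delta$. Every other interval ends at a marked time $b$, and we assign it to one wall containing $\sigma(b)$.

\emph{Step 3: reduction of the dimension.}
Fix a wall $\{\sigma_i=c\}$, and let $[a_1,b_1],\dots,[a_J,b_J]$, $J\ge1$, be the intervals assigned to it, in increasing order. Write $y=(y_i,y')$ with $y'\in\R^{m-1}$, and set
\[
 \tilde f^t(y')=\inf_{y_i\in\R}\big\{f^t(y_i,y')-cy_i\big\}.
\]
The affine function $L^{b_j}(y)-cy_i$ does not depend on $y_i$. Since $f^t\ge L^{b_1}-\Delta$, each $\tilde f^t$ is therefore finite. These functions are convex, $1$-Lipschitz and nondecreasing in $t$, and $\tilde f^T\le\tilde f^0+\Delta$. Put $b_0=0$. For every $y$,
\[
 L^{b_j}(y)-cy_i\le\tilde f^{b_j}(y'),\qquad
 f^{a_j}(y)-cy_i\ge\tilde f^{a_j}(y')\ge\tilde f^{b_{j-1}}(y').
\]
Subtract these inequalities at $y=p(a_j)$ and apply the induction hypothesis with $\eps'=\eps/(2W)$:
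\[
 \sum_{j=1}^J\big(L^{b_j}-f^{a_j}\big)(p(a_j))
 \le\sum_{j=1}^J\big(\tilde f^{b_j}-\tilde f^{b_{j-1}}\big)(p(a_j)')
 \le\eps'\ell(0,T)+\Gamma(m-1,\eps')\Delta .
\]
Summing over the walls and using \eqref{eq:tangent} proves \eqref{eq:cut} with $\Gamma(m,\eps)=1+W\,\Gamma(m-1,\eps')$.
\end{proof}

\begin{corollary}\label{cor:nested}
Let $K_1\supseteq\dots\supseteq K_N$ be nonempty closed convex subsets of $\R^m$. Let $p_1,\dots,p_N$ satisfy $p_{l+1}\in K_l$ for $l<N$. Then, for every $\eps>0$,
\[
 \sum_{l=1}^N\dist(p_l,K_l)\le\eps\sum_{l=1}^{N-1}\|p_{l+1}-p_l\|
 +\Gamma(m,\eps)\max_{l\le N}\dist(p_l,K_N).
\]
\end{corollary}

\begin{proof}
Let $\Delta$ be the maximum on the right and $K_0=\R^m$. Apply Theorem~\ref{thm:cut} to
$f_l=\max\{\dist(\cdot,K_l),\ \dist(\cdot,K_N)-\Delta\}$.
These functions satisfy $f_{l-1}(p_l)=0$ and $f_l(p_l)=\dist(p_l,K_l)$.
\end{proof}

Corollary~\ref{cor:nested} will bound the length of a path by its largest distance from a sublevel set. The next lemma shows that the two cannot grow together indefinitely.

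\begin{lemma}\label{lem:escape}
Let $L\ge2$, $y_k\in\R^m$ and $0<R_0\le R_1\le\cdots$. Let $S_N$ be closed convex sets containing $0$. Suppose that, for every $N\ge0$,
\begin{gather*}
 \|y_N\|\le LR_N,\qquad R_{N+1}\le LR_N,\qquad y_k/L\in S_N\quad\forall k>N,\\
 R_N\le L\max\Big\{R_0,\ \max_{j\le N}\dist(y_j,S_N)\Big\}.
\end{gather*}
Then $\sup_NR_N\le C(m,L)R_0$.
\end{lemma}

\begin{proof}
If $R_N>LR_0$, choose $w_N\in\{y_0,\dots,y_N\}$ with $\dist(w_N,S_N)\ge R_N/L$. Then $R_N/L\le\|w_N\|\le LR_N$. Put $e_N=w_N/\|w_N\|$.

Suppose also that $R_{N'}>L^3R_N$. Then $\|w_{N'}\|>L^2R_N$, so $w_{N'}=y_k$ for some $k>N$, and $\|w_{N'}\|/L>\|w_N\|$. The set $S_N$ contains the segment $[0,w_{N'}/L]$, and hence the point $\|w_N\|e_{N'}$. Therefore
\[
 \|e_N-e_{N'}\|\ge\dist(w_N,S_N)/\|w_N\|\ge L^{-2}.
\]
By comparison of volumes, at most $J=\lfloor(1+2L^2)^m\rfloor$ unit vectors can be pairwise this far apart.

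Assume that $\sup_NR_N>L^{4J+1}R_0$. For $i=0,\dots,J$, let $N_i$ be the first index with $R_{N_i}>L^{4i+1}R_0$. Then $R_{N_i}\le L^{4i+2}R_0$, so $R_{N_{i+1}}>L^3R_{N_i}$. This produces $J+1$ such unit vectors, a contradiction.
\end{proof}

\subsection{From convergence rates to finite length}

Let $\Psi:\R^m\to[0,+\infty]$ be closed and convex, with nonempty zero set $Z$. For $k\ge0$, consider points $y_k\in\R^m$, scales $b_k>0$ and numbers $\lambda_k\ge0$. In the applications, $\lambda_k$ measures the error of the whole state, including the velocities and the primal variable. Put
\begin{equation}\label{eq:rphi}
 r_k=\sqrt{b_k\lambda_k},\qquad
 \phi_k=\min_{u\in\R^m}\big(b_k\Psi(u)+\|y_k-u\|^2\big)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:principle}
Suppose that there are $M\ge1$ and $\gamma>1$ such that, for all $0\le j\le k$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\gamma^{k-j}b_j\le Mb_k$ and $b_{k+1}\le Mb_k$;
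\item $\Psi(y_k)\le M\lambda_k$, $\ \lambda_k\le M\lambda_j$, and $\|y_{k+1}-y_k\|\le Mr_k$;
\item $\sum_{i=0}^kr_i\le M\big(r_0+\sum_{i=0}^k\phi_i\big)$.
\end{enumerate}
Then
\begin{equation}\label{eq:length}
 \sum_{k=0}^\infty\big(r_k+\|y_{k+1}-y_k\|\big)\le C(m,M,\gamma)\big(r_0+\dist(y_0,Z)\big),
\end{equation}
and $y_k$ converges to a point of $Z$.
\end{theorem}

\begin{proof}
Translate so that the projection of $y_0$ onto $Z$ is $0$. Put $\eps=1/(6M)$ and $K_k=\{\Psi\le\eps^2\lambda_k\}$. Taking for $u$ in \eqref{eq:rphi} the point $y_k$, or its projection onto $K_k$, gives
\begin{equation}\label{eq:phibounds}
 \phi_k\le\sqrt M\,r_k,\qquad \phi_k\le\eps r_k+\dist(y_k,K_k).
\end{equation}
Fix $N$ and set
\[
 \Sigma_N=\sum_{k\le N}r_k,\qquad S_N=\bigcap_{k\le N}K_k,\qquad
 \Delta_N=\max_{k\le N}\dist(y_k,S_N).
\]
We estimate $\sum_{k\le N}\phi_k$. Indices with $\lambda_k=0$ contribute nothing. Sort the others into the classes $I_i=\{k\le N:2^{-i-1}<\lambda_k\le2^{-i}\}$, $i\in\mathbb Z$. Let $k_i$ be the largest index in a nonempty class.

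\emph{Early indices of a class.}
For $k\in I_i$, (a) and \eqref{eq:phibounds} give $\phi_k\le\sqrt2M\gamma^{-(k_i-k)/2}r_{k_i}$. Choose an integer $J\ge1$ with $\sqrt2M\sum_{d\ge J}\gamma^{-d/2}\le\eps$. The indices with $k_i-k\ge J$ then contribute at most $\eps\Sigma_N$ in total.

\emph{Late indices of a class.}
Choose an integer $T$ with $2^{T-1}\ge M/\eps^2$. Divide the remaining indices into at most $JT$ groups according to the pair $(k_i-k,\ i\bmod T)$. Two indices in one group belong to classes at least $T$ apart, so they can be named $k,k'$ with
\[
 M\lambda_{k'}<\eps^2\lambda_k .
\]
By (b), this forces $k'>k$ and $y_{k'}\in K_k$. Also $K_{k'}\subseteq K_k$. Thus Corollary~\ref{cor:nested} applies to each group. The path through a group has length at most $M\Sigma_N$, and its last set contains $S_N$. With $\eps'=\eps/(JTM)$ we obtain
\[
 \sum_{k\text{ in the group}}\dist(y_k,K_k)\le\frac{\eps}{JT}\Sigma_N+\Gamma(m,\eps')\Delta_N .
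\]

Adding the early and the late indices and using \eqref{eq:phibounds}, we find $\sum_{k\le N}\phi_k\le3\eps\Sigma_N+C\Delta_N$. Since $3\eps M=1/2$, hypothesis (c) yields
\begin{equation}\label{eq:absorbed}
 \Sigma_N\le C(r_0+\Delta_N).
\end{equation}

\emph{Boundedness.}
Put $R_N=\|y_0\|+\Sigma_N$. If $R_0=0$, all $\lambda_k$ vanish and there is nothing to prove. Otherwise, (a) and (b) give $\|y_N\|\le MR_N$ and $R_{N+1}\le(1+M)R_N$. For $k>N$ and $L\ge M^2/\eps^2$, convexity gives
\[
 \Psi(y_k/L)\le\Psi(y_k)/L\le\eps^2\min_{j\le N}\lambda_j,
\]
so $y_k/L\in S_N$. By \eqref{eq:absorbed}, Lemma~\ref{lem:escape} applies with some $L=L(m,M,\gamma)$, and \eqref{eq:length} follows.

Finally, $y_k$ is a Cauchy sequence and $\Psi(y_k)\le Mr_k^2/b_k\to0$. Its limit lies in $Z$ because $\Psi$ is closed.
\end{proof}

The hypotheses follow from the usual form of a rate estimate, provided that it holds from every starting index and that the effect of the starting error fades.

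\begin{corollary}\label{cor:rate}
Let $b_k$ satisfy \textup{(a)}, and let $\Psi(y_k)+\|y_{k+1}-y_k\|^2/b_k\le M\lambda_k$. Suppose that, for some $\rho\in(0,1)$,
\begin{equation}\label{eq:rate}
 \lambda_k\le M\Big(\Psi(u)+\frac{\|y_j-u\|^2+\rho^{k-j}b_j\lambda_j}{b_k}\Big)
 \qquad\forall\, j\le k,\ u\in\R^m .
\end{equation}
Then \eqref{eq:length} holds with a constant $C(m,M,\gamma,\rho)$, and $y_k$ converges to a point of $Z$.
\end{corollary}

\begin{proof}
The choice $u=y_j$ gives $\lambda_k\le2M^2\lambda_j$, so (b) holds with a larger constant. Choose $T$ with $M\rho^T\le1/4$. Then \eqref{eq:rate} gives $r_{j+T}\le r_j/2+C\phi_j$, while $r_k\le Cr_0$ for $k<T$. Summing proves (c) with a larger constant.
\end{proof}

\section{Continuous-Time Dynamical System}\label{sec:ode}

\subsection{Preliminaries and the dynamical system}

\begin{assumption}\label{ass}
The function $F:\R^n\to\R$ is $\mu$-strongly convex, with $\mu>0$, and $\nabla F$ is $L_F$-Lipschitz. The function $G$ is proper, closed and convex. Problem \eqref{eq:problem} has a saddle point.
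\end{assumption}

The saddle set is $\{x^*\}\times Y^*$, where $Y^*$ consists of the points $y^*$ with $\nabla F(x^*)+A^\T y^*=0$ and $Ax^*\in\partial G(y^*)$. Fix $y^*\in Y^*$ and define
\begin{gather*}
 f(x)=F(x)-F(x^*)+\ip{A(x-x^*)}{y^*},\qquad
 g(y)=G(y)-G(y^*)-\ip{Ax^*}{y-y^*},\\
 \Psi(y)=g(y)+\|A^\T(y-y^*)\|^2/\mu .
\end{gather*}
These functions are nonnegative and convex, and the zero set of $\Psi$ is $Y^*$. The primal-dual gap is $\Gap(x,y)=\mathcal L(x,y^*)-\mathcal L(x^*,y)=f(x)+g(y)$.

The dynamical system of \cite{ZXH} is
\begin{equation}\label{eq:ode}
 \left\{\begin{aligned}
 &\ddot x+2\sqrt\mu\,\dot x+\nabla F(x)+A^\T\big(y+\dot y/\sqrt\mu\big)=0,\\
 &\ddot y+\sqrt\mu\,\dot y+\beta(t)\big[\partial G(y)-A\big(x+\dot x/\sqrt\mu\big)\big]\ni0 .
 \end{aligned}\right.
\end{equation}
We assume that $\beta$ is positive and $C^1$, with
\begin{equation}\label{eq:cscale}
 \theta_1\sqrt\mu\le\dot\beta(t)/\beta(t)\le\theta_2\sqrt\mu,\qquad 0<\theta_1\le\theta_2<1 .
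\end{equation}
A solution means a $C^2$ pair that satisfies \eqref{eq:ode} for all $t\ge t_0$. When $G$ has a locally Lipschitz gradient, a unique solution exists for all initial data \cite[Theorem~2.1]{ZXH}. Along a solution, put
\[
 P=f(x)+\tfrac12\|\sqrt\mu(x-x^*)+\dot x\|^2,\qquad
 \lambda=P+\Psi(y)+\|\dot y\|^2/\beta .
\]

In the proofs we translate $(x^*,y^*)$ to the origin and replace $F,G$ by $f,g$, which leaves \eqref{eq:ode} unchanged. We also take $\mu=1$. This is achieved by replacing $t,x,A,\beta$ with $\sqrt\mu\,t$, $\sqrt\mu\,x$, $A/\sqrt\mu$, $\beta/\mu$.

\subsection{Energy estimates}

We use the energy of \cite{ZXH}, centered at an arbitrary point $u$ instead of a dual solution.

\begin{lemma}\label{lem:ode}
Let Assumption~\ref{ass} and \eqref{eq:cscale} hold, with $\mu=1$. There is $C_0=C_0(\theta_1,\theta_2,L_F)$ such that, for all $t_0\le s\le t$ and $u\in\R^m$,
\begin{align}
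 \lambda(t)&\le C_0\lambda(s),\label{eq:cmono}\\
 \int_s^t\beta\lambda&\le C_0\big(\beta(s)\lambda(s)+\|y(s)-u\|^2+\beta(t)\Psi(u)\big).\label{eq:cint}
\end{align}
\end{lemma}

\begin{proof}
Put $\xi=x+\dot x$, $z=y+\dot y$ and $U=P+g(y)$. The primal equation reads $\dot\xi=-\dot x-\nabla f(x)-A^\T z$. Since $\ip{\nabla f(x)}{x}\ge f(x)+\|x\|^2/2$ and $2\ip{\xi}{\dot x}\ge\|\xi\|^2-\|x\|^2$,
\begin{equation}\label{eq:cprimal}
 \dot P=-\ip{\nabla f(x)}{x}-\ip{\xi}{\dot x}-\ip{A\xi}{z}\le-P-\ip{A\xi}{z}.
\end{equation}
The same equation shows that $h=A^\T y+\dot x$ satisfies
\begin{equation}\label{eq:cfilter}
 \dot h+h=-\dot x-\nabla f(x),\qquad\text{where}\quad\|\dot x\|+\|\nabla f(x)\|\le C\sqrt P .
\end{equation}
The dual equation says that the continuous function $\eta=A\xi-\dot z/\beta$ satisfies $\eta\in\partial g(y)$. The subgradient inequalities at two nearby times show that $g(y)$ is $C^1$ in $t$, with
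\[
 \tfrac{d}{dt}g(y)=\ip{\eta}{\dot y}\le\ip{\eta}{z-u}+g(u)-g(y).
\]
Let $\delta=\frac12\min\{\theta_1,1-\theta_2\}$. Adding \eqref{eq:cprimal}, we obtain
\begin{equation}\label{eq:cmaster}
 \dot U+U+\frac1{2\beta}\frac d{dt}\|z-u\|^2\le g(u)-\ip{\xi}{A^\T u}\le\delta U+C\Psi(u).
\end{equation}

To prove \eqref{eq:cmono}, take $u=y(s)$ and $W=U+\|z-u\|^2/(2\beta)$. By \eqref{eq:cmaster} and \eqref{eq:cscale}, $\dot W\le-\delta W+C\Psi(u)$. Hence $W\le C\lambda(s)$ on $[s,\infty)$. Since $\dot y=z-y$ and $\beta$ increases,
\[
 \|y(t)-u\|^2\le\max_{[s,t]}\|z-u\|^2\le C\beta(t)\lambda(s),
\]
and $\|\dot y(t)\|^2$ obeys the same bound. By \eqref{eq:cfilter}, $\|h(t)\|\le\max\{\|h(s)\|,C\max_{[s,t]}\sqrt P\}$, so $\|A^\T y(t)\|^2\le C\lambda(s)$. This proves \eqref{eq:cmono}.

For \eqref{eq:cint}, we use three inequalities:
\begin{align*}
 \tfrac d{dt}\big(\beta U+\tfrac12\|z-u\|^2\big)&\le-\delta\beta U+C\beta\Psi(u),\\
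 \tfrac d{dt}\big(\beta\|h\|^2\big)&\le-\tfrac12\beta\|h\|^2+C\beta U,\\
 \tfrac d{dt}\big(\beta U+\tfrac12\|\dot y\|^2\big)&\le\dot\beta U-\beta\ip{\xi}{A^\T y}-\|\dot y\|^2
 \le-\|\dot y\|^2+C\beta\big(U+\|h\|^2\big).
\end{align*}
The first follows from \eqref{eq:cmaster}, and the second from \eqref{eq:cfilter}. The third follows from \eqref{eq:cprimal} and $\ddot y=-\dot y-\beta(\eta-A\xi)$. Integrate them in this order and use $\int_s^t\beta\le\beta(t)/\theta_1$. This bounds the integrals of $\beta U$, $\beta\|h\|^2$ and $\|\dot y\|^2$ by a constant times the bracket in \eqref{eq:cint}. Since $\|A^\T y\|^2\le C(\|h\|^2+U)$, the proof is complete.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:ode}
Let Assumption~\ref{ass} and \eqref{eq:cscale} hold. Along every solution of \eqref{eq:ode},
\[
 \int_{t_0}^\infty\Big(\|\dot y\|+\sqrt{\beta\,\Gap(x,y)}\Big)\,dt
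 \le C\Big(\sqrt{\beta(t_0)\lambda(t_0)/\mu}+\dist(y(t_0),Y^*)\Big),
\]
where $C$ depends only on $m$, $\theta_1$, $\theta_2$ and $L_F/\mu$. Moreover, $\Gap(x(t),y(t))=o(1/\beta(t))$, and $y(t)$ converges to a point of $Y^*$.
\end{theorem}

\begin{proof}
Let $\mu=1$ and $T=4C_0$. We choose times $t_0<t_1<\cdots$ and put $y_k=y(t_k)$, $b_k=\beta(t_k)$ and $\lambda_k=\lambda(t_k)$. Given $t_k$, apply \eqref{eq:cint} on $[t_k,t_k+1+T]$ with the point $u$ that attains $\phi_k$. By the mean value theorem, there is $t_{k+1}\in[t_k+1,t_k+1+T]$ with
\[
 r_{k+1}^2\le\tfrac14\big(r_k^2+e^{1+T}\phi_k^2\big).
\]
Thus $r_{k+1}\le r_k/2+C\phi_k$, and summing gives hypothesis (c) of Theorem~\ref{thm:principle}. Hypothesis (a) follows from \eqref{eq:cscale}. By \eqref{eq:cmono}, $\beta\lambda\le Cr_k^2$ on $[t_k,t_{k+1}]$, and (b) holds. Since $\|\dot y\|^2+\beta\Gap\le\beta\lambda$, all conclusions follow from Theorem~\ref{thm:principle}.
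\end{proof}

\begin{corollary}\label{cor:avd}
Let $G:\R^m\to\R$ be convex and differentiable, with a minimizer, and let $a>3$. Every solution of $y''+\frac a\sigma y'+\nabla G(y)=0$ on $[\sigma_0,\infty)$, $\sigma_0>0$, has finite length.
\end{corollary}

\begin{proof}
Take $A=0$, $F=\frac12\|\cdot\|^2$ and $\beta=e^{\theta t}$ with $\theta=2/(a-1)<1$. The change of time $\sigma=(2/\theta)e^{\theta t/2}$ turns the dual equation of \eqref{eq:ode} into the given one.
\end{proof}

\begin{remark}
Convergence of the trajectory was known in both statements \cite{ZXH,ACPR}. The bound on the length is the new conclusion. It fails for $a=3$ by \cite{Ryu}. Section~\ref{sec:ex-ode} gives an explicit nonsmooth example with $\theta_1=\theta_2=1$.
\end{remark}

\section{Accelerated Primal-Dual Algorithms}\label{sec:alg}

\subsection{The inertial algorithm}

Let Assumption~\ref{ass} hold. Fix $0<s\le1/L_F$ with $\tau=\sqrt{\mu s}<1$, and put $\alpha=1-\tau$. For $k\ge1$, write
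\begin{gather*}
 \bar x_k=x_k+\frac{\alpha}{1+\tau}(x_k-x_{k-1}),\qquad v_k=y_k-y_{k-1},\\
 \xi_k=\frac{x_k-\alpha x_{k-1}}\tau,\qquad z_k=\frac{y_k-\alpha y_{k-1}}\tau .
\end{gather*}
Algorithm~1 of \cite{ZXH} starts from $x_0,x_1\in\R^n$ and $y_0,y_1\in\dom G$, and iterates
\begin{equation}\label{eq:alg}
 \left\{\begin{aligned}
 &x_{k+1}=\bar x_k-s\big(\nabla F(\bar x_k)+A^\T z_{k+1}\big),\\
 &v_{k+1}-\alpha v_k+\beta_k\big(\partial G(y_{k+1})-A\xi_{k+1}\big)\ni0 .
 \end{aligned}\right.
\end{equation}
Eliminating $x_{k+1}$ leaves a strongly convex minimization problem for $y_{k+1}$, so each step has a unique solution.

In place of \eqref{eq:pointwise}, we assume that $\beta_k>0$ is nondecreasing and that
\begin{equation}\label{eq:dscale}
 B^{-1}\gamma^{k-j}\le\beta_k/\beta_j\le Bq^{k-j}\qquad\forall\,0\le j\le k,
\end{equation}
where $B\ge1$ and $1<\gamma\le q$. For $k\ge1$, define
\begin{gather*}
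 P_k=f(x_k)+\tfrac\mu2\|\xi_k-x^*\|^2,\qquad
 \lambda_k=P_k+\Psi(y_k)+\|v_k\|^2/\beta_{k-1},\\
 \chi_k=\min_u\big\{\Psi(u)+\|y_k-u\|^2/\beta_{k-1}\big\}.
\end{gather*}

\subsection{Energy estimates}

The key estimate is \eqref{eq:dfade} below. It is obtained by moving the center of the energy at every step. Its contraction factor is strictly smaller than $1-\tau$.

\begin{lemma}\label{lem:alg}
Under the assumptions above, the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\lambda_k\le C(\tau,B,\gamma,q)\,\lambda_j$ for all $1\le j\le k$.
\item There are $\rho=\rho(\tau)\in(0,1-\tau)$ and $C=C(\tau)$ such that
\begin{equation}\label{eq:dfade}
 \lambda_k\le C\rho^{k-1}\lambda_1+C\sum_{j=2}^k\rho^{k-j}\chi_j\qquad\forall k\ge1 .
\end{equation}
\item If $F=\frac\mu2\|\cdot-c\|^2$, then \eqref{eq:dfade} holds for every $\rho>(1-\tau)^2$, with $C=C(\tau,\rho)$.
\end{enumerate}
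\end{lemma}

\begin{proof}
Translate $(x^*,y^*)$ to the origin and replace $x,A$ with $\sqrt\mu\,x,A/\sqrt\mu$. Then $\mu=1$, $s=\tau^2$, and $\nabla f$ is $\tau^{-2}$-Lipschitz. In particular, $P_k$ and $\|x_k\|^2+\|x_{k-1}\|^2$ are comparable, with constants depending only on $\tau$. Write $g_k=g(y_k)$.

\emph{The primal step.}
Put $\zeta=(\bar x_k-\alpha x_k)/\tau=\alpha\xi_k+\tau\bar x_k$. Then $x_{k+1}-\bar x_k=\tau(\xi_{k+1}-\zeta)$, and the primal update reads
\begin{equation}\label{eq:dxi}
 \tau\nabla f(\bar x_k)=\zeta-\xi_{k+1}-\tau A^\T z_{k+1}.
\end{equation}
Smoothness and strong convexity give, for every $x$,
\[
 f(x_{k+1})\le f(x)+\ip{\nabla f(\bar x_k)}{x_{k+1}-x}+\tfrac12\|\xi_{k+1}-\zeta\|^2-\tfrac12\|\bar x_k-x\|^2 .
\]
As in \cite{ZXH}, combine the cases $x=x_k$ and $x=0$ with weights $\alpha$ and $\tau$. Using \eqref{eq:dxi} and $\|\zeta\|^2\le\alpha\|\xi_k\|^2+\tau\|\bar x_k\|^2$, we obtain
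\[
 P_{k+1}\le\alpha P_k-c_0\|x_k-x_{k-1}\|^2-\tau\ip{A\xi_{k+1}}{z_{k+1}},
 \qquad c_0=\frac{\alpha^3}{2(1+\tau)^2}.
\]
The quadratic form $c_0\|a-b\|^2+\eps(\|a\|^2-\alpha\|b\|^2)$ is positive definite for $0<\eps<c_0\tau/\alpha$. Fix such an $\eps$, small enough that $Q_k=P_k-\eps\|x_{k-1}\|^2\ge P_k/2$. Then, for some $\rho_1=\rho_1(\tau)\in(0,\alpha)$,
\begin{equation}\label{eq:dprimal}
 Q_{k+1}\le\rho_1Q_k-\tau\ip{A\xi_{k+1}}{z_{k+1}},\qquad
 \|A^\T z_{k+1}\|^2\le C(Q_k+Q_{k+1}).
\end{equation}
The second bound follows from \eqref{eq:dxi}.

\emph{The dual step.}
Put $d_k=\alpha v_k-v_{k+1}=\tau(z_k-z_{k+1})$. For every $u$, the dual update gives
\begin{equation}\label{eq:dsub}
 g_{k+1}\le g(u)+\ip{d_k/\beta_k+A\xi_{k+1}}{y_{k+1}-u}.
\end{equation}
Combine \eqref{eq:dsub} at $y_k$ and at $u$ with weights $\alpha$ and $\tau$, and add the first inequality of \eqref{eq:dprimal}. The coupling terms reduce to $-\tau\ip{\xi_{k+1}}{A^\T u}$. Choose $\delta>0$ with $\rho_1<\alpha(1-\delta)$. Young's inequality gives
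\begin{equation}\label{eq:dmaster}
 (1-\delta)Q_{k+1}+g_{k+1}\le\rho_1Q_k+\alpha g_k+C\Psi(u)+\frac\tau{\beta_k}\ip{d_k}{z_{k+1}-u}.
\end{equation}

(i) Take $u=y_j$ and $W_k=(1-\delta)Q_k+g_k+\tau^2\|z_k-u\|^2/(2\beta_{k-1})$. Since
$2\ip{d_k}{z_{k+1}-u}\le\tau(\|z_k-u\|^2-\|z_{k+1}-u\|^2)$, inequality \eqref{eq:dmaster} yields
\[
 W_{k+1}\le\max\{\alpha,\beta_{k-1}/\beta_k\}\,W_k+C\Psi(u).
\]
The ratio $\beta_{k-1}/\beta_k$ lies in $[1/(Bq),1]$. Hence the maximum is at most $(\beta_{k-1}/\beta_k)^{c_1}$, where $c_1=\min\{1,\log(1/\alpha)/\log(Bq)\}$. By \eqref{eq:dscale}, products of these factors decay geometrically. Therefore $W_k\le C\lambda_j$ for $k\ge j$.

For $j<i\le k$, this and \eqref{eq:dprimal} give $\|z_i-y_j\|^2\le C\beta_{k-1}\lambda_j$ and $\|A^\T z_i\|^2\le C\lambda_j$. When $k>j$, both $y_{k-1}$ and $y_k$ are convex combinations of $y_j,z_{j+1},\dots,z_k$. Thus $\|v_k\|^2/\beta_{k-1}+\|A^\T y_k\|^2\le C\lambda_j$, which proves (i).

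(ii) Let $u$ attain $\chi_{k+1}$. Put $E_k=\alpha\|v_k\|^2/(2\beta_{k-1})$ and $w_k=\|A^\T y_k\|^2$. We have
\begin{equation}\label{eq:dkinetic}
 \tau(z_{k+1}-u)=\alpha v_{k+1}+\tau(y_{k+1}-u),\qquad
 2\ip{d_k}{v_{k+1}}=\alpha^2\|v_k\|^2-\|v_{k+1}\|^2-\|d_k\|^2 .
\end{equation}
Young's inequality and $\beta_k\ge\beta_{k-1}$ give three estimates, with a constant $C_1=C_1(\tau)$:
\begin{align*}
 (1-\delta)Q_{k+1}+g_{k+1}+E_{k+1}+\frac{\alpha\|d_k\|^2}{4\beta_k}
 &\le\rho_1Q_k+\alpha g_k+\alpha^2E_k+C_1\chi_{k+1},\\
 w_{k+1}&\le\alpha^{3/2}w_k+C_1(Q_k+Q_{k+1}),\\
 g_{k+1}&\le C_1\big(\|d_k\|^2/\beta_k+Q_{k+1}+w_{k+1}+\chi_{k+1}\big).
\end{align*}
The first comes from \eqref{eq:dmaster} and \eqref{eq:dkinetic}. The second comes from $y_{k+1}=\alpha y_k+\tau z_{k+1}$ and \eqref{eq:dprimal}, and the third from \eqref{eq:dsub}. Add them with weights $1,\eps_1,\eps_2$, where $0<C_1\eps_2\le\alpha/4$. With
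\[
 \Lambda_k=(1-\delta-C_1\eps_1-C_1\eps_2)Q_k+(1+\eps_2)g_k+E_k+(\eps_1-C_1\eps_2)w_k,
\]
the result is
\[
 \Lambda_{k+1}\le(\rho_1+C_1\eps_1)Q_k+\alpha g_k+\alpha^2E_k+\alpha^{3/2}\eps_1w_k+C\chi_{k+1}.
\]
Choose $\eps_1$ and then $\eps_2/\eps_1$ small. Each of the first four coefficients on the right is then strictly less than $\alpha$ times the corresponding coefficient of $\Lambda_k$. Hence $\Lambda_{k+1}\le\rho\Lambda_k+C\chi_{k+1}$ with $\rho<\alpha$. Since $\Lambda_k$ is comparable to $\lambda_k$, \eqref{eq:dfade} follows.

(iii) Now $\nabla f(x)=x$, and \eqref{eq:dxi} becomes
\begin{equation}\label{eq:dquad}
 \xi_{k+1}=\alpha\xi_k-\tau A^\T z_{k+1}.
\end{equation}
So $h_k=\xi_k+A^\T y_k$ satisfies $h_{k+1}=\alpha h_k$. Put $\psi=g+\frac12\|A^\T\cdot\|^2$. Substitute $\xi_{k+1}=h_{k+1}-A^\T y_{k+1}$ into \eqref{eq:dsub} and use $2\ip{h-a}{a-b}\le\|h\|^2+\|b\|^2-\|a\|^2$. For every $u$,
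\[
 \psi(y_{k+1})\le\psi(u)+\ip{d_k}{y_{k+1}-u}/\beta_k+\tfrac12\|h_{k+1}\|^2 .
\]
Take first $u=y_k$, using \eqref{eq:dkinetic}, and then the point attaining $\chi_{k+1}$:
\begin{align*}
 \frac{\|v_{k+1}\|^2+\|d_k\|^2}{2\beta_k}&\le\frac{\alpha^2\|v_k\|^2}{2\beta_{k-1}}+\psi(y_k)+\|h_k\|^2,\\
 \alpha^{-2}\psi(y_{k+1})&\le\frac{\|d_k\|^2}{2\beta_k}+C\big(\chi_{k+1}+\|h_k\|^2\big).
\end{align*}
Thus $V_k=\alpha^{-2}\psi(y_k)+\|v_k\|^2/(2\beta_{k-1})$ satisfies $V_{k+1}\le\alpha^2V_k+C(\|h_k\|^2+\chi_{k+1})$. Also $\|\xi_k\|^2\le C(\|h_k\|^2+V_k)$ and $x_{k+1}=\alpha x_k+\tau\xi_{k+1}$. For $\rho>\alpha^2$ these give
\[
 \|x_{k+1}\|^2\le\rho\|x_k\|^2+C\big(\|h_k\|^2+V_k+\chi_{k+1}\big).
\]
For small $\eps_1$ and $\eps_2/\eps_1$, the quantity $\Lambda_k=\|h_k\|^2+\eps_1V_k+\eps_2\|x_k\|^2$ therefore satisfies $\Lambda_{k+1}\le\rho\Lambda_k+C\chi_{k+1}$. It is comparable to $\lambda_k$, which proves (iii).
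\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:alg}
For every $\tau\in(0,1)$ there is $q_0>(1-\tau)^{-1}$ with the following property. Let Assumption~\ref{ass} hold, and let $\beta_k$ be nondecreasing and satisfy \eqref{eq:dscale}. Suppose that $q<q_0$, or that $F=\frac\mu2\|\cdot-c\|^2$ and $q<(1-\tau)^{-2}$. Then the iterates of \eqref{eq:alg} have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With a constant $C$ depending only on $m,\tau,B,\gamma,q$,
\[
 \sum_{k\ge1}\Big(\|y_{k+1}-y_k\|+\sqrt{\beta_k\,\Gap(x_k,y_k)}\Big)
 \le C\big(\sqrt{\beta_0\lambda_1}+\dist(y_1,Y^*)\big).
\]
\item The sequence $(x_k,y_k)$ converges to a saddle point, and $\Gap(x_k,y_k)=o(1/\beta_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q_0=1/\rho(\tau)$, with $\rho(\tau)$ from Lemma~\ref{lem:alg}(ii). In both cases, \eqref{eq:dfade} holds for some $\rho$ with $q\rho<1$. Apply Theorem~\ref{thm:principle} with $b_k=\beta_{k-1}$, starting at $k=1$. Then $\phi_k^2=b_k\chi_k$.

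Hypothesis (a) follows from \eqref{eq:dscale}. Hypothesis (b) follows from Lemma~\ref{lem:alg}(i), since $\|v_{k+1}\|\le r_{k+1}\le Cr_k$. Multiplying \eqref{eq:dfade} by $b_k$ and taking square roots gives
\[
 r_k\le C(q\rho)^{(k-1)/2}r_1+C\sum_{j=2}^k(q\rho)^{(k-j)/2}\phi_j .
\]
Summing proves (c). The conclusions follow because $\frac\mu2\|x_k-x^*\|^2\le\Gap(x_k,y_k)\le\lambda_k$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $\tau\in(0,1)$, and let $\beta_k=\beta_0q^k$ with $q>1$. The dual iterates of \eqref{eq:alg} converge for all initial points and all problems satisfying Assumption~\ref{ass} with $F=\frac\mu2\|\cdot-c\|^2$ if and only if
\[
 q<(1-\tau)^{-2}.
\]
In that case they have finite length, and the gap is $o(q^{-k})$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:alg}. Necessity is shown in Section~\ref{sec:ex-alg}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:alg} covers the largest scale $(1-\tau)^{-k}$ of \cite{ZXH}. At the corresponding scale the continuous trajectory can have infinite length. The theorem also covers continuation rules such as $\beta_k=10^{\lfloor k/N\rfloor}$ with $10^{1/N}\le(1-\tau)^{-1}$, which violate \eqref{eq:pointwise} at every jump when $\tau<0.9$. The case $F=\frac\mu2\|\cdot-c\|^2$ is the evaluation of the proximal map of $G^*\circ A$. It includes the deblurring model of \cite{ZXH}.
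\end{remark}

\subsection{Fully split methods}

The dual step of \eqref{eq:alg} involves both $G$ and $AA^\T$. We now treat methods that use only the proximal map of $G$. Let
\[
 \Phi(y)=F^*(-A^\T y)+G(y),\qquad x(y)=\nabla F^*(-A^\T y).
\]
The minimizers of $\Phi$ form the set $Y^*$. The first term of $\Phi$ has the $(\|A\|^2/\mu)$-Lipschitz gradient $-Ax(y)$. Smoothness of $F$ is not needed here.

The fast dual proximal gradient method \cite{BT14}, with the momentum of \cite{ChambolleDossal}, is
\begin{equation}\label{eq:fista}
 w_k=y_k+\frac{t_k-1}{t_{k+1}}(y_k-y_{k-1}),\qquad
 y_{k+1}=\prox_{\sigma G}\big(w_k+\sigma Ax(w_k)\big).
\end{equation}
Here $t_k=1+(k-1)/a$ with $a>2$, the stepsize $\sigma>0$ satisfies $\sigma\|A\|^2\le\mu$, and $y_0=y_1\in\dom G$.

\begin{theorem}\label{thm:fista}
Let Assumption~\ref{ass} hold. For the iterates of \eqref{eq:fista}, put $\lambda_k=\sigma(\Phi(y_k)-\min\Phi)+\frac12\|y_k-y_{k-1}\|^2$. Then
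\[
 \sum_{k\ge1}\sqrt{\lambda_k}\le C(m,a)\big(\sqrt{\lambda_1}+\dist(y_1,Y^*)\big).
\]
\end{theorem}

\begin{proof}
In this proof, $\Psi=\sigma(\Phi-\min\Phi)$. The proximal gradient inequality \cite[Lemma~2.3]{BT09} states that, for every $u'$,
\[
 \Psi(y_{k+1})+\tfrac12\|y_{k+1}-u'\|^2\le\Psi(u')+\tfrac12\|w_k-u'\|^2 .
\]
The choice $u'=y_k$ shows that $\lambda_k$ is nonincreasing and that
\[
 t_{k+1}^2\lambda_{k+1}-t_k^2\lambda_k\le2t_k\Psi(y_k)-\tfrac12t_k\|v_k\|^2 .
\]
Next take $u'=(1-1/t_{k+1})y_k+u/t_{k+1}$, and put $\mathcal E_k=t_k^2\Psi(y_k)+\frac12\|y_k+(t_k-1)v_k-u\|^2$. Convexity and $t_{k+1}^2-t_k^2\le2t_{k+1}/a$ give
\[
 \mathcal E_{k+1}\le\mathcal E_k-(1-2/a)\,t_{k+1}\Psi(y_k)+t_{k+1}\Psi(u).
\]
These are the estimates of \cite{ChambolleDossal} with an arbitrary center $u$. Sum them and use $k/a\le t_k\le k$. For $1\le j\le k$,
\[
 \sum_{i=j}^ki\lambda_i\le C_0\big(j^2\lambda_j+\|y_j-u\|^2+k^2\Psi(u)\big),\qquad C_0=C_0(a).
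\]
Choose an integer $T$ with $\log(T/2)\ge4C_0$. Since $\sum_{i=2j}^{Tj}1/i\ge\log(T/2)$, each $j$ has a successor $j'\in[2j,Tj]$ with
\[
 (j')^2\lambda_{j'}\le\tfrac14j^2\lambda_j+\tfrac14T^2\min_u\big\{j^2\Psi(u)+\|y_j-u\|^2\big\}.
\]
By monotonicity, $\sum_{i=j}^{j'}\sqrt{\lambda_i}\le Tj\sqrt{\lambda_j}$. Hence the subsequence $k_0=1$, $k_{l+1}=k_l'$, with scales $b_l=k_l^2$, satisfies (a)--(c). Theorem~\ref{thm:principle} and the last bound finish the proof.
\end{proof}

\begin{remark}
The proof applies without change to FISTA with this momentum on any composite convex problem in $\R^m$ that has a minimizer. The known estimates are $\lambda_k=o(k^{-2})$ and $\sum_kk\lambda_k<\infty$ \cite{ChambolleDossal,AP}. Both follow from Theorem~\ref{thm:fista}, and neither implies finite length.
\end{remark}

For descent methods, Corollary~\ref{cor:nested} takes the place of the KL inequality in the argument of \cite{ABS}.

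\begin{theorem}\label{thm:descent}
Let $\Phi$ be any proper closed convex function on $\R^m$ with a nonempty set $Z$ of minimizers. Let $y_0\in\dom\Phi$ and $a,b>0$. Suppose that, for all $k\ge0$,
\begin{equation}\label{eq:abs}
 \Phi(y_{k+1})+a\|y_{k+1}-y_k\|^2\le\Phi(y_k),\qquad
 \dist\big(0,\partial\Phi(y_{k+1})\big)\le b\|y_{k+1}-y_k\|.
\end{equation}
Then $y_k$ converges to a point of $Z$, and
\[
 \sum_{k\ge0}\|y_{k+1}-y_k\|\le C(m,b/a)\big(\|y_1-y_0\|+\dist(y_0,Z)\big).
\]
\end{theorem}

\begin{proof}
Translate so that the projection of $y_0$ onto $Z$ is $0$. Put $\delta_k=\|y_{k+1}-y_k\|$, $S_k=\{\Phi\le\Phi(y_{k+1})\}$ and $D_k=\dist(y_k,S_k)\le\delta_k$. For $k\ge1$, let $u$ be the projection of $y_k$ onto $S_k$. By \eqref{eq:abs} and the subgradient inequality,
\[
 a\delta_k^2\le\Phi(y_k)-\Phi(u)\le b\,\delta_{k-1}D_k .
\]
Hence $\delta_k\le(b/a)\delta_{k-1}$ and $2\delta_k\le\delta_{k-1}+(b/a)D_k$. If $\delta_0=0$, the sequence is constant. Otherwise, summing the last inequality gives $\sum_{k=0}^N\delta_k\le2\delta_0+(b/a)\sum_{k=1}^ND_k$. Corollary~\ref{cor:nested} with $\eps=a/(2b)$ then yields
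\[
 \sum_{k=0}^N\delta_k\le4\delta_0+C\max_{k\le N}\dist(y_k,S_N).
\]
Since $S_N$ contains $0$ and every $y_k$ with $k>N$, Lemma~\ref{lem:escape} applies to $R_N=\|y_0\|+\sum_{k\le N}\delta_k$. This bounds the length. The limit lies in $Z$ by \eqref{eq:abs}, because $\partial\Phi$ has a closed graph.
\end{proof}

\begin{corollary}\label{cor:dykstra}
Let Assumption~\ref{ass} hold with $G(y)=\sum_iG_i(y^i)$, and let $A_i$ be the corresponding blocks of rows of $A$. Start in $\dom G$. In each sweep, update every block once, in any order, by
\[
 y^i\leftarrow\prox_{\sigma G_i}\big(y^i+\sigma A_ix(y)\big).
\]
The stepsize may vary from update to update within a compact subset of $(0,\infty)$, subject to $\sigma\|A_i\|^2\le\mu$. Then the dual iterates have finite length and converge to a point of $Y^*$.
\end{corollary}

\begin{proof}
Let $y_k$ be the iterate after $k$ sweeps. An update with increment $e^i$ decreases $\Phi$ by at least $\|e^i\|^2/(2\sigma)$. This gives the first condition in \eqref{eq:abs}.

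Let $\tilde y$ be the iterate just before block $i$ is updated in sweep $k+1$. Then $\|\tilde y-y_{k+1}\|\le\|y_k-y_{k+1}\|$. The vectors $-e^i/\sigma+A_i(x(\tilde y)-x(y_{k+1}))$ are the blocks of an element of $\partial\Phi(y_{k+1})$. Since $x(\cdot)$ is Lipschitz, the second condition holds. Apply Theorem~\ref{thm:descent}.
\end{proof}

\begin{remark}
Take $F=\frac12\|\cdot-c\|^2$, $A_i=I$ and $\sigma=1$, and let $G_i$ be the support function of a closed convex set. The method is then Dykstra's algorithm \cite{GaffkeMathar}. Its correction terms therefore converge, for any finite number of closed convex sets in $\R^n$, whenever the dual problem has a solution. The earlier results known to us on convergence of the whole sequence, for an arbitrary number of blocks and nonunique solutions, assume an error bound or the KL inequality \cite{LuoTseng,BST}. The nonconvergent methods of \cite{BoltePauwels} are not required to satisfy \eqref{eq:abs}.
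\end{remark}

\section{Sharpness Examples}\label{sec:examples}

\subsection{Infinite dimensions}

Let $e,e_0,e_1,\dots$ be an orthonormal basis of a Hilbert space. Put
\[
 \Psi(y)=\sum_{i\ge0}4^{-i}\ip{y}{e_i}^2,\qquad y_k=e_k+(-1)^ke,\qquad b_k=4^k,\qquad\lambda_k=4^{-k}.
\]
Then $\Psi(y_k)+\|y_{k+1}-y_k\|^2/b_k=7\lambda_k$. For $j\le k$ and $t=\ip{u}{e_j}$,
\[
 b_k\Psi(u)+\|y_j-u\|^2\ge t^2+(1-t)^2\ge\tfrac12 .
\]
So the hypotheses of Corollary~\ref{cor:rate} hold with $M=7$, but $y_k$ does not converge weakly.

\subsection{The critical scale in continuous time}\label{sec:ex-ode}

Identify $\R^2$ with $\mathbb C$. Take $\mu=1$, $A=0$, $G(y)=|y|$ and $\beta(t)=e^t$. The curve $y(t)=e^{-t}\exp(ie^t)$ satisfies $y+\dot y=i\exp(ie^t)$. Hence $\ddot y+\dot y=-\beta\,y/|y|$, which is the dual equation of \eqref{eq:ode}. Since $|\dot y|\ge1$, its length is infinite. Theorem~\ref{thm:ode} therefore fails for $\theta_2=1$.

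\subsection{The threshold in discrete time}\label{sec:ex-alg}

Suppose that $\beta_{k-1}\ge c\,\alpha^{-2k}$ for some $c>0$ and all $k\ge1$. Take $n=1$, $m=2$, $F(x)=x^2/2$, $Ax=(x,0)$ and $s=\tau^2$. With $\kappa=16/(c\tau^2)$, define
\[
 x_k=\tau\kappa k\alpha^k,\qquad y_k=\big(\alpha^k,(-1)^k\big)\qquad(k\ge0).
\]
Then $\xi_k=\kappa\alpha^k$ and $A^\T z_k=0$, so the primal update \eqref{eq:dquad} holds. The dual update requires
\[
 \eta_k:=\Big(\kappa\alpha^k,\ -\frac{2(1+\alpha)(-1)^k}{\beta_{k-1}}\Big)\in\partial G(y_k)\qquad\forall k\ge2 .
\]
Let $\ell_k(y)=\frac\kappa2\alpha^{2k}+\ip{\eta_k}{y-y_k}$ and $G=\sup_{k\ge2}\ell_k$. The coefficients of $\ell_k$ tend to zero, so $G$ is convex, Lipschitz and nonnegative. For $j\ne k$ we have $|\alpha^j-\alpha^k|\ge\tau\alpha^k$, and hence
\[
 \ell_j(y_j)-\ell_k(y_j)\ge\frac\kappa2(\alpha^j-\alpha^k)^2-\frac8{\beta_{k-1}}
 \ge\Big(\frac{\kappa\tau^2}2-\frac8c\Big)\alpha^{2k}=0 .
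\]
Thus $G(y_k)=\ell_k(y_k)$ and $\eta_k\in\partial G(y_k)$, so $(x_k,y_k)$ is the sequence generated by \eqref{eq:alg}.

By continuity, $G(0,\pm1)=0$. Therefore $x^*=0$, and $(0,1)$ and $(0,-1)$ are both dual solutions. The iterates approach them alternately and do not converge. This proves the necessity in Corollary~\ref{cor:threshold}.

\section{Conclusion}\label{sec:conclusion}

We have shown that, in finite dimensions, a rate estimate with fading memory and an arbitrary constant forces the iterates to have finite length. The same geometric inequality replaces the KL hypothesis for descent methods on convex functions. For problem \eqref{eq:problem}, these results bound the length of the dual path for inertial, accelerated and block methods, and prove dual convergence beyond the range of \eqref{eq:pointwise}.

Several limits remain. Our constants grow extremely fast with $m$, and we do not know their true order. The results bound the total motion of the dual variable, but give no rate for its distance to the limit. Theorems~\ref{thm:ode} and \ref{thm:alg} require scales of at least geometric growth. Finally, for general $F$ we have only located the threshold for $q$ in the interval $\big((1-\tau)^{-1},(1-\tau)^{-2}\big]$.

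\end{document}
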